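# Smoothness thresholds for shape-restricted Bernstein polynomials on the unit cube

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A shape-restricted Bernstein polynomial prior can be no more accurate than the polynomials having that shape. In one dimension, monotonicity and convexity cost nothing: a function of Hölder smoothness $s$ is approximated with error $O(n^{-s})$ by polynomials of order $n$ with the same shape. We determine exactly when the exponent $s$ survives on the $d$-dimensional cube, for $s>1$ and $d\ge4$. Under convexity, or monotonicity along two or more coordinates, it survives if and only if $s\le2$. Under monotonicity along one coordinate it survives if and only if $s\le4$, and this also holds for $d=3$. Above these thresholds a power of $n$ is lost, whatever conditions on the coefficients are used to enforce the shape. For convexity with $d\ge4$ and $2<s\le4$, the optimal exponent lies between $s-2+4/s$ and $1+s/2$. For a natural shape-restricted prior on densities, the loss carries over to the posterior contraction rate in the supremum norm.

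*Some key words:* Convex approximation; Jackson's theorem; Monotone approximation; Multi-dimensional Bernstein polynomial; Posterior contraction; Truncated moment problem.

## 1. INTRODUCTION

One-dimensional Bernstein polynomials inherit monotonicity and convexity from their coefficients, which makes them convenient for building shape-restricted priors (Chang et al., 2007). Zheng et al. (2009, §6) asked how to do the same on the unit cube. They treated monotonicity along a coordinate, gave sufficient conditions for bivariate convexity, and left the search for usable conditions open.

Behind that search lies a more basic question. Suppose that every polynomial with the required shape is admitted. Is this family as accurate as the unrestricted one? If not, no choice of coefficient conditions can make it so.

On an interval the answer is affirmative at every Hölder smoothness. For monotonicity this is due to Lorentz & Zeller (1968) and DeVore (1977); see Kopotun et al. (2011, §7) for convexity and for the history. Losses of a power of $n$ are known there for restrictions on higher derivatives (Konovalov & Leviatan, 2003).

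Much less is known in several variables. Shvedov (1981) proved a first-order estimate for convex approximation on convex bodies, and Kaire & Prymak (2023) studied polynomials of fixed degree. Second-order estimates were obtained by Gal & Gal (2004) for certain shapes on the cube, and by Bondarenko et al. (2026) for convexity on the ball. These estimates do not go beyond $n^{-2}$. For smoother functions one can approximate the derivatives and add a linear or quadratic correction, which gives $n^{-(s-1)}$ for monotonicity and $n^{-(s-2)}$ for convexity.

Here we show that the one-dimensional theory does not extend, and we locate the smoothness at which it stops. In dimension at least four, the second order is the last at which convexity is free of cost. The same is true of monotonicity along two or more coordinates. A single monotonicity restriction remains free up to the fourth order and no further.

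Section 2 states the results. Section 3 gives an algebraic criterion that produces all the counterexamples. Section 4 gives the positive results, and Section 5 the consequence for posterior distributions. The longer proofs are in the appendices.

## 2. SHAPE-RESTRICTED BERNSTEIN POLYNOMIALS

### 2·1. *Notation*

Let $\Delta=[0,1]^d$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ in each variable, that is, the Bernstein polynomials of order $(n,\ldots,n)$ with arbitrary coefficients. Let $\mathcal C$ be the cone of convex functions on $\Delta$. For $1\le q\le d$, let $\mathcal M_q$ be the cone of functions that are nondecreasing along each of the first $q$ coordinates.

Throughout, $s>1$. Write $s=k+\sigma$ with $k$ an integer and $0<\sigma\le1$. The space $C^s$ consists of the functions whose derivatives of order $k$ are Hölder continuous with exponent $\sigma$. For any of the cones $\mathcal K$ above, define

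$$E_n(f,\mathcal K)=\inf\{\|f-g\|_\infty:g\in\mathcal P_n\cap\mathcal K\},$$

$$\alpha_{\mathcal K}(s,d)=\sup\{a\le s:E_n(f,\mathcal K)=O(n^{-a})\text{ for every }f\in\mathcal K\cap C^s(\Delta)\}.$$

Without a shape restriction the exponent is $s$, by Jackson's theorem. Thus $\alpha_{\mathcal K}=s$ means that the restriction costs less than any power of $n$. We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or on the resolution $h$ used in the proofs.

### 2·2. *The Thresholds*

**THEOREM 1.** *Let $s>1$.*

*(i) Let $d\ge4$, and let $\mathcal K=\mathcal C$ or $\mathcal K=\mathcal M_q$ with $q\ge2$. Then $\alpha_{\mathcal K}(s,d)=s$ if and only if $s\le2$.*

*(ii) Let $d\ge3$. Then $\alpha_{\mathcal M_1}(s,d)=s$ if and only if $s\le4$.*

*In both parts, the sufficiency holds in every dimension.*

The next theorem measures the loss above the thresholds.

**THEOREM 2.** *(i) If $d\ge4$ and $s>2$, then $\alpha_{\mathcal C}(s,d)\le\max(1+s/2,\ s-2+4/s)$.*

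*(ii) If $d\ge4$, $q\ge2$ and $s>2$, then $\alpha_{\mathcal M_q}(s,d)\le s-\min\{(s-2)/3,\ (s-1)/s\}$.*

*(iii) If $d\ge3$ and $s>4$, then $\alpha_{\mathcal K}(s,d)\le s-\min\{(s-4)/3,\ (s-2)/(s-1)\}$ for each of the cones.*

*(iv) If $d\ge1$ and $2<s\le4$, then $\alpha_{\mathcal C}(s,d)\ge s-2+4/s$.*

For example, let $d\ge4$. Convex functions in $C^3$ have an exponent between $7/3$ and $5/2$, rather than $3$. At $s=4$ the bounds in (i) and (iv) coincide.

## 3. OBSTRUCTIONS TO SHAPE PRESERVATION

### 3·1. *An Algebraic Criterion*

The counterexamples come from a band with polynomial boundaries that contains a smooth function but no polynomial of a prescribed form.

Let $r=1$ for monotonicity and $r=2$ for convexity. Let $x\in\mathbb R^k$ and $u=(t,w)\in\mathbb R^2$. If $r=1$, put $\tau(x)=x_1+\cdots+x_k$ and let $\Xi$ be the set of coordinate vectors of $\mathbb R^k$. If $r=2$, put $\tau(x)=x_1$ and $\Xi=\{\xi\in\mathbb R^k:\xi_1=1\}$. In both cases $\tau=1$ on $\Xi$.

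Let $D\ge2$ and $1\le j\le D$ be integers, with $j=2$ when $r=2$. Let $\mathcal V$ be the linear span of the functions $t^aw^b$ with $a\ge0$ and $0\le b<j$. When $r=2$, include also the components of $t^a\xi$ for $a\ge0$.

An *obstruction of type $(r,k,D,j)$* is a polynomial $W(x,u)$, homogeneous of degree $r$ in $x$ and of degree at most $D$ in $u$, such that $S(u,\xi)=(\xi\cdot\nabla_x)^rW$ has the following properties.

(a) There is a bounded function $G(t)$, with bounded derivatives of all orders, such that $|w^j-G(t)|\le S(u,\xi)$ on $\mathbb R^2\times\Xi$. If $r=2$, the two sides differ by at least $c(1+|u|^2)^{D/2}|\xi|^2$ for some $c>0$.

(b) No $v\in\mathcal V$ satisfies $|w^j-v|\le S$ on $\mathbb R^2\times\Xi$.

**PROPOSITION 1.** *Suppose that an obstruction of type $(r,k,D,j)$ exists. Let $d\ge k+2$, $s>D$ and*

$$\gamma=\min\left\{\frac{s-D}{1+D/j},\ \frac{r(s-j)}{r+s-j}\right\}.\tag{1}$$

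*For every $\gamma'<\gamma$ there is an $f\in C^s(\Delta)$ such that $E_n(f,\mathcal K)\ge n^{-s+\gamma'}$ for infinitely many $n$. Here $f\in\mathcal M_d$ and $\mathcal K=\mathcal M_k$ if $r=1$, while $f\in\mathcal C=\mathcal K$ if $r=2$.*

The idea is to let $w^j-G(t)$ oscillate in $x$, with the band squeezed into a region smaller than $1/n$. Property (a) ensures that the resulting function has the required shape. An accurate polynomial with that shape would have to replace $G$ by a member of $\mathcal V$, which (b) forbids.

### 3·2. *Three Obstructions*

*Two monotone coordinates.* For $i=1,2$, let

$$U_i=3(t-2i+1)^2,\qquad L_i=1-3(t-2i+2)^2,\qquad\psi_i=(U_i+L_i)/2,$$

$$Q_i=(w-\psi_i)^2+1/4+(U_i-L_i)/2,\qquad W=x_1Q_1+x_2Q_2.$$

Each $\psi_i$ is affine, so each $Q_i$ is quadratic. The function $G(t)=\cos^2(\pi t/2)$ satisfies $L_i\le G\le U_i$. Hence $|w-G|\le|w-\psi_i|+(U_i-L_i)/2\le Q_i$, which is (a).

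Suppose that a polynomial $v(t)$ satisfies $|w-v|\le Q_i$ for $i=1,2$. Taking $w=\psi_i\pm1/2$ gives $L_i\le v\le U_i$ on $\mathbb R$. Thus $v$ has degree at most two, with $v(0),v(2)\ge1$ and $v(1),v(3)\le0$. Its third difference at these points is then nonzero, a contradiction. So $W$ is an obstruction of type $(1,2,2,1)$.

*Convexity.* Choose $c>0$ so small that no $v$ in the span of $t^{-1},1,t,\ldots,t^4$ satisfies

$$|t^{-2}-v(t)|\le2c(1+t^2+t^{-2})^2\tag{2}$$

on $[1,2]$. Put $G(t)=1/(t^2+c)$. For a sufficiently large $B$ and all $t,w,\zeta$,

$$|w^2-G(t)|\le B\{(\zeta-w)^2+(t\zeta-1)^2\}+c(1+w^2)(1+\zeta^2).\tag{3}$$

Indeed, the left side is at most $w^2+1/c$. For large $|w|$ it is bounded by the last term if $|\zeta|\ge|w|/2$, and by the first term otherwise. For bounded $w$, only an arbitrarily small neighborhood of $(\zeta-w,t\zeta-1)=(0,0)$ needs attention. There $G=\zeta^2/\{(t\zeta)^2+c\zeta^2\}$. At $\zeta=w$, $t\zeta=1$ the left side is at most $cw^4$, which leaves a margin of $c$. Uniform continuity in $(w,\zeta,t\zeta)$ gives (3).

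Now let

$$2W=B\{(x_2-wx_1)^2+(tx_2-x_1)^2\}+2c(1+|u|^2)|x|^2.$$

Property (a) follows from (3) with $\xi=(1,\zeta)$. If $v$ violated (b), its restriction to $w=\zeta=1/t$ would be a combination of $t^{-1},1,t,\ldots$ satisfying (2) for all $t>0$. Its degree would be at most four, contrary to the choice of $c$. So $W$ is an obstruction of type $(2,2,2,2)$.

*One coordinate.* For $r=1$ or $2$, let

$$r!\,W=x_1^r\{B(tw-1)^2+2c(1+|u|^2)^2\}.$$

Property (a) follows from (3) with $\zeta=w$, and (b) follows by restriction to $w=1/t$ as before. This is an obstruction of type $(r,1,4,2)$.

Substituting these types into (1) proves parts (ii), (i) and (iii) of Theorem 2, respectively. The necessity in Theorem 1 follows.

## 4. SHAPE-PRESERVING CONSTRUCTIONS

The next three propositions hold for all $d\ge1$, and they complete the proofs of Theorems 1 and 2. The first uses positive operators. It is close to the known second-order results cited in Section 1 and is included for completeness.

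**PROPOSITION 2.** *If $1<s\le2$, then $\alpha_{\mathcal K}(s,d)=s$ for each of the cones.*

Positive linear operators cannot pass the second order. To go further, we use duality and show that a positive measure can be chosen as a Lipschitz function of its moments up to degree three.

**PROPOSITION 3.** *If $2<s\le4$, then $\alpha_{\mathcal M_1}(s,d)=s$.*

For convexity we smooth by a Cramér transform. The construction is related to the entropic barrier of Bubeck & Eldan (2015), and its Hessian is controlled by the variance inequality of Brascamp & Lieb (1976).

**PROPOSITION 4.** *If $2<s\le4$, then $\alpha_{\mathcal C}(s,d)\ge s-2+4/s$.*

## 5. CONSEQUENCE FOR THE POSTERIOR

Consider $N$ independent observations from a density $f_0$ on $\Delta$. Let $\mathcal D_k$ be the compact convex set of densities in $\mathcal P_k\cap\mathcal K$ with values in $[1/2,2]$. Give the order $k$ the prior $p(k)\propto\exp(-k^d\log k)$. Given $k$, draw the density $g$ uniformly from $\mathcal D_k$. This prior enforces the shape exactly, with no conservative conditions on the coefficients.

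**THEOREM 3.** *Suppose that $\alpha_{\mathcal K}(s,d)<a<s$. There is a density $f_0\in\mathcal K\cap C^s$ with values in $[3/4,5/4]$ such that, along a subsequence of sample sizes, the posterior probability of*

$$\{g:\|g-f_0\|_\infty\le N^{-a/(2a+d)}\}$$

*tends to zero in probability.*

Above the thresholds of Theorem 1, this posterior therefore misses the usual rate $(N/\log N)^{-s/(2s+d)}$ by a power of $N$, although the shape restriction is true.

## 6. FURTHER DISCUSSION

For $d\ge4$ and $s>1$, we have determined when each of the restrictions $\mathcal C,\mathcal M_1,\ldots,\mathcal M_d$ preserves the Jackson exponent. The loss above the thresholds belongs to the set of all polynomials with the given shape, so better coefficient conditions cannot remove it.

We have not determined the exponents above the thresholds in general. In particular, the two convex bounds differ for $2<s<4$. For $d=3$, our results place the thresholds of $\mathcal C$, $\mathcal M_2$ and $\mathcal M_3$ between $2$ and $4$. For $d=2$ only the positive results apply. The constructions are existence proofs, and we have not addressed their computation.

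## APPENDIX 1: TWO LEMMAS AND PROOF OF PROPOSITION 2

For $F$ on $\Delta$, let $F^\circ(\vartheta)=F\{\sin^2(\vartheta_1/2),\ldots,\sin^2(\vartheta_d/2)\}$.

**LEMMA 1.** *Suppose that the derivatives of $F^\circ$ up to order $J\ge5$ are $O(h^{-J})$. For every $n$, some $P\in\mathcal P_n$ satisfies $\|F-P\|_{C^2(\Delta)}\lesssim n^4(nh)^{-J}$.*

*Proof.* Jackson's trigonometric theorem, followed by averaging over sign changes of $\vartheta$, gives $P_n\in\mathcal P_n$ with $\|F-P_n\|_\infty\lesssim(nh)^{-J}$. Apply Markov's inequality to each term of $F-P_n=\sum_{i\ge0}(P_{2^{i+1}n}-P_{2^in})$. □

We use the lemma as follows. Fix $\varsigma>0$, let $n\ge h^{-1-\varsigma}$, and take $J$ large. Then $\|F-P\|_{C^2}\lesssim h^s$. If $F$ has the required shape, so does $P$ after adding $Ch^s\sum_i\omega_i$ or $Ch^s|\omega|^2$. Since $\varsigma$ is arbitrary, no exponent is lost.

**LEMMA 2.** *Let $f\in\mathcal C\cap C^\sigma$ with $1<\sigma\le2$. Let $A_a$ be its tangent plane at $a$, and put $\bar f=\sup_{a\in\Delta}A_a$. Then $\bar f$ is a convex Lipschitz extension of $f$ to $\mathbb R^d$. For $x\in\Delta$, $|u|\le\rho$ and small $\rho$,*

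$$0\le\bar f(x+u)-A_x(x+u)\lesssim\rho^\sigma\log(1/\rho).$$

*Proof.* Only the upper bound needs proof. By convexity, after enlarging $\rho$ by the factor $d$, we may assume that $u=\pm\rho e_i$. We may also assume that $x+u\notin\Delta$.

Fix $a\in\Delta$, and let $a_0$ be the last point of $\Delta$ on the segment from $a$ to $x+u$. Convexity along the segment gives $A_a(x+u)\le A_{a_0}(x+u)$. Put $a_{l+1}=(a_l+x)/2$. All these points are within $\rho$ of the face crossed by $u$, so $a_l-u\in\Delta$.

The affine function $A_{a_{l+1}}-A_{a_l}$ is nonnegative at $a_{l+1}$. At $a_l-u$ it is at most $(f-A_{a_l})(a_l-u)\le C\rho^\sigma$. Since $a_{l+1}$ is the midpoint of $a_l-u$ and $x+u$, its value at $x+u$ is at least $-C\rho^\sigma$. After $O\{\log(1/\rho)\}$ steps we have $|a_l-x|\le\rho$, and then $|(A_{a_l}-A_x)(x+u)|\lesssim\rho^\sigma$. Summing the inequalities proves the lemma. □

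*Proof of Proposition 2.* For $\mathcal C$, convolve $\bar f$ with a smooth, even, compactly supported probability density at scale $h$. The result is convex, satisfies the hypothesis of Lemma 1, and is within $Ch^s\log(1/h)$ of $f$ on $\Delta$.

For $\mathcal M_q$, use the classical Bernstein polynomial of $f$ of order $k=h^{-2}$. It lies in $\mathcal M_q$ and has error $O(h^s)$. For complex $\vartheta$,

$$\{|\sin^2(\vartheta/2)|+|\cos^2(\vartheta/2)|\}^k=\cosh^k(\operatorname{Im}\vartheta),$$

which is bounded when $|\operatorname{Im}\vartheta|\le h$. Cauchy's estimates give the hypothesis of Lemma 1. □

## APPENDIX 2: PROOF OF PROPOSITION 1

*Proof.* Fixing any additional coordinates reduces the problem to $d=k+2$. Write $\omega=(x,y)$ with $y\in[0,1]^2$. Fix an integer $M>s$ such that $\gamma(1-s/M)>\gamma'$.

*Step 1: a finite certificate.* Let $\mathcal V_M$ be the span of the generators of $\mathcal V$ with $a<M$. The inequalities $|w^j-v|\le S$ at a suitable finite set of points confine $v\in\mathcal V_M$ to a compact set. By (b) and compactness, finitely many of the inequalities are inconsistent. Farkas' lemma gives finitely supported positive measures $\mu_\pm$ on $\mathbb R^2\times\Xi$ such that $\nu=\mu_+-\mu_-$ annihilates $\mathcal V_M$ and

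$$\mu_+(S-w^j)+\mu_-(S+w^j)<0.$$

Choose a smooth periodic function $\theta$ with mean zero and $|\theta|\le1$, whose mean square $\varrho$ is so close to one that

$$\mu_+(S-\varrho w^j)+\mu_-(S+\varrho w^j)=-2c_0<0.\tag{4}$$

Let $\Theta$ be periodic with $\Theta^{(r)}=\theta$.

*Step 2: one scale.* Put

$$h=1/n,\quad\Gamma=n^\gamma,\quad\lambda=\Gamma^{1/r},\quad\ell=h\Gamma^{-1/M},\quad\ell'=h\Gamma^{-1/j},\quad\varepsilon=\ell^s\Gamma.$$

Then $\ell'\le\ell\le h$, and (1) gives

$$\varepsilon\le(\ell')^D,\qquad(\lambda\ell)^s\le(\lambda\ell')^j,\qquad\lambda h\to0.\tag{5}$$

For a center $y^0$, set $t=(y_1-y_1^0)/\ell$ and $w=(y_2-y_2^0)/\ell'$. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one near the origin. Define

$$\phi=\varepsilon W(x,u)+\ell^s\,\Theta\{\lambda\tau(x)\}\,\chi\{\lambda(y-y^0)\}\,\{G(t)-w^j\}.$$

By (5), $\varepsilon W$ is a polynomial in $(x,y)$ with bounded coefficients. The derivatives of order $i$ of the term containing $G$ are $O(\ell^{s-i})$. Those of the term containing $w^j$ are $O(\lambda^{i-s})$. Hence $\|\phi\|_{C^s}\lesssim1$. For $\xi\in\Xi$, write $\partial_\xi=\xi\cdot\nabla_x$. By (a),

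$$\partial_\xi^r\phi=\varepsilon\{S+\theta\chi(G-w^j)\}\ge0.\tag{6}$$

When $r=2$, the margin in (a) gives $\nabla_x^2\phi\succeq c'\varepsilon(1+|u|)^DI$ for some $c'>0$. We have $1+|u|\lesssim1/\ell'$ on $\Delta$, and $1+|u|\lesssim1/(\lambda\ell')$ on the support of the cutoff. Therefore, by (5),

$$|\nabla_x\phi|^2+|\nabla_x\nabla_y\phi|^2\lesssim\varepsilon^2(1+|u|)^{2D-2}(\ell')^{-2}\lesssim\varepsilon(1+|u|)^D.\tag{7}$$

*Step 3: a single function.* Choose smooth functions $\chi_l(y)$ with disjoint supports in $(0,1)^2$, each equal to one on a square $Y_l$. Let $\phi_l$ be the function of Step 2, centered in $Y_l$, with $n=n_l$. Put

$$f=y_1^r+y_2^r+\sum_lc_l\chi_l^2\phi_l.$$

The constants $c_l>0$ can be chosen independently of the $n_l$ so that the sum has small $C^s$ norm. If $r=1$, then $f\in\mathcal M_d$ by (6).

If $r=2$, consider the Hessian on the support of $\chi_l$. Its $yy$ block is at least $I$, and its $xx$ block is at least $c'c_l\chi_l^2\varepsilon(1+|u|)^DI$. By (7), its mixed block has squared norm at most $C_lc_l^2\chi_l^2\varepsilon(1+|u|)^D$, with $C_l$ independent of $n_l$. Taking $c_l\le c'/C_l$ makes $f$ convex.

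*Step 4: a separating functional.* Fix $l$ and write $n=n_l$. Constants may now depend on $l$. Let $\phi^*$ be $\phi_l$ with the term containing $G$ deleted, and put $f^*=y_1^r+y_2^r+c_l\phi^*$. On $[0,1]^k\times Y_l$ we have $|f-f^*|\lesssim\ell^s$, and the derivatives of $f^*$ of order $i$ are $O(n^i)$.

Let $\kappa$ be a smooth probability density supported in a closed cube $X\subset(0,1)^k$. Write $y(u)=y^0+(\ell t,\ell'w)$ and define

$$\Lambda(F)=\sum_\pm\iint\kappa(x)\,[1\pm\theta\{\lambda\tau(x)\}]\,\partial_\xi^rF\{x,y(u)\}\,dx\,d\mu_\pm(u,\xi).$$

Then $\Lambda(g)\ge0$ for every smooth $g\in\mathcal K$. For large $n$, both cutoffs equal one at the finitely many points $y(u)$ involved. Averaging the oscillations in $x$ and using (4) gives $\Lambda(\phi^*)/\varepsilon\to-2c_0$. Hence, for large $n$, any $g\in\mathcal P_n\cap\mathcal K$ and $v=g-f^*$,

$$\Lambda(v)\ge c_lc_0\varepsilon.\tag{8}$$

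*Step 5: the functional is small.* Let $|v|_M=\max_{i\le M}h^i\|\nabla^iv\|$, with supremum norms over $X\times Y_l$. Expand $v\{x,y(u)\}$ about $y^0$ through degree $M-1$. The coefficient of $t^aw^b$ is $O(\Gamma^{-a/M-b/j}|v|_M)$, and the remainder is $O(\Gamma^{-1}|v|_M)$. Since $\nu$ annihilates $\mathcal V_M$,

$$\Big|\int v\,d\nu\Big|\lesssim\Gamma^{-1}|v|_M,\qquad\Big|\int\xi v\,d\nu\Big|\lesssim\Gamma^{-1/2}|v|_M,$$

where the second bound is for $r=2$.

Integrate by parts in $x$ in $\Lambda(v)$. The weight $\partial_\xi^r\{\kappa(1\pm\theta)\}$ equals $\pm\lambda\kappa\theta'+O(1)$ if $r=1$. If $r=2$, it equals $\pm\lambda^2\kappa\theta''\pm2\lambda\theta'\,\xi\cdot\nabla\kappa+O(1)$. In both cases it follows that $|\Lambda(v)|\lesssim|v|_M$.

We may assume that $\|f-g\|_\infty\le1$. Bernstein's inequality in the interior of the cube then gives $\|\nabla^Jv\|\lesssim n^J$ for every $J$. Apply the interpolation inequality

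$$\rho^i\|\nabla^iv\|\lesssim\|v\|+\rho^J\|\nabla^Jv\|$$

with $\rho=n^{-1-\varsigma}$, $\varsigma>0$ and $J$ large. Together with (8), it gives

$$\varepsilon\lesssim|v|_M\lesssim n^{M\varsigma}(\|f-g\|_\infty+\ell^s).$$

Here $\ell^s=\varepsilon n^{-\gamma}$ and $\varepsilon=n^{-s+\gamma(1-s/M)}$. Taking $\varsigma$ small, we obtain $\|f-g\|_\infty\ge n^{-s+\gamma'}$ once $n_l$ exceeds a bound that does not depend on the other $n_i$. Choose $n_l\to\infty$ accordingly. □

## APPENDIX 3: PROOF OF PROPOSITION 3

Let $Q=[-1,1]^d$. Let $\mathfrak M$ be the cone of vectors formed by the moments of degree at most three of finite positive measures on $Q$.

**LEMMA 3.** *There are a ball $B_R$ and a map $m\mapsto\sigma(m)$ from $\mathfrak M$ to the positive measures on $B_R$ such that $\sigma(m)$ has moments $m$ and*

$$|\sigma(m)(F)-\sigma(m')(F)|\le C|m-m'|\,\|F\|_{C^2(B_R)}.$$

*Proof.* Throughout, a measure-valued map is called Lipschitz if it is so in the dual of $C^2$.

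*Step 1: covariances.* Let $Z$ have identity covariance and a smooth, compactly supported radial density $\rho$. Then $z\rho(z)=-\nabla\tilde\rho(z)$ for a compactly supported $\tilde\rho$. Along a segment $\Sigma_t$ of positive definite matrices, integration by parts gives

$$\frac d{dt}EF(\Sigma_t^{1/2}Z)=\frac12\int\operatorname{tr}\{\dot\Sigma_t\nabla^2F(\Sigma_t^{1/2}z)\}\tilde\rho(z)\,dz.$$

So the law of $\Sigma^{1/2}Z$ is Lipschitz in $\Sigma$. By continuity this includes singular $\Sigma$.

*Step 2: third moments.* Fix $K$. Consider pairs consisting of a nonnegative symmetric bilinear form $\Sigma$ and a symmetric trilinear form $T$ with

$$|T(v,v,w)|\le K\Sigma(v,v)|w|.\tag{9}$$

We claim that there is a positively homogeneous Lipschitz map from these pairs to positive measures $\Pi$ on a fixed ball, with third moment $T$ and second moment at most $C\Sigma$.

We use induction on $d$, the case $d=0$ being empty. By homogeneity we may assume that $\operatorname{tr}\Sigma=1$. By a Lipschitz partition of unity in the diagonal entries, we may assume that $\Sigma_{11}\ge1/(2d)$. A linear change of variables then gives $\Sigma=\operatorname{diag}(1,\Sigma')$. This change is smooth in $\Sigma$ and bounded together with its inverse, so it only alters the constant $K$. For $v=(v_1,v')$, write

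$$T(v,v,v)=\tau v_1^3+3v_1^2\,b\cdot v'+3v_1B(v',v')+T'(v',v',v').$$

Condition (9) gives $|\tau|\le K$, $K\Sigma'\pm B\succeq0$ and $(b\cdot v')^2\le K^2\Sigma'(v',v')$.

Let $\Pi_1$ be $\tau_+\delta_{e_1}+\tau_-\delta_{-e_1}$ plus the equal mixture of the two laws of

$$\big(\pm1,\ b+(K\Sigma'\pm B)^{1/2}Z\big),$$

where now $Z\in\mathbb R^{d-1}$. This measure is Lipschitz by Step 1, and its second moment is at most $C\Sigma$. The difference between $T$ and its third moment is the cubic form

$$T'(v',v',v')-(b\cdot v')^3-3K(b\cdot v')\Sigma'(v',v').$$

This form satisfies (9) relative to $\Sigma'$, with a larger constant. Adding the measure supplied by the induction hypothesis proves the claim.

*Step 3: assembly.* By homogeneity it suffices to treat the moments of a probability measure on $Q$. Its mean $a$ and central moments $\Sigma,T$ are Lipschitz in $m$, and they satisfy (9) with $K=2\sqrt d$.

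Let $\Pi_{[b]}$ be the image of $\Pi$ under multiplication by the scalar $b$. For a large constant $b$, the measure $b^{-3}(\Pi_{[2b]}/6+\Pi_{[-b]}/3)$ has mass at most one, first moment zero, second moment $\Sigma_0\preceq\Sigma$ and third moment $T$. Complete it by an atom at zero to the law of a random vector $Y$, independent of $Z\in\mathbb R^d$. The law of $a+Y+(\Sigma-\Sigma_0)^{1/2}Z$ has all the required properties. □

*Proof of Proposition 3.* Substitute $\omega_i=\sin^2(\vartheta_i/2)$ for $i\ge2$. Extend the result in $\omega_1$ to a $C^s$ function $F$ on $\mathbb R^d$, periodic in the last $d-1$ variables. Let $2\pi/h$ be a large integer and put $F_h(z)=h^{-s}F(hz)$. This function has bounded Hölder seminorm of order $s$, and it is nondecreasing in $z_1$ on $[0,1/h]$.

Take $R$ in Lemma 3 so that $Q\subset B_R$. Let $T_z$ be the $L^2(B_R)$ projection of $F_h(z+\cdot)$ onto the cubic polynomials. Since $2<s\le4$,

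$$\|F_h(z+\cdot)-T_z\|_{C^2(B_R)}\lesssim1,\qquad\partial_{z_1}T_z=\partial_1F_h(z+\cdot)+O(1)\text{ on }Q.\tag{10}$$

*Step 1: a monotone chain of cubics.* Fix $z'\in\mathbb Z^{d-1}$. Choose $R=x_0<\cdots<x_N=1/h-R$ so that $T_{(x,z')}$ varies by at most one on each subinterval. Write $T_i$ and $F_i$ for $T_z$ and $F_h(z+\cdot)$ at $z=(x_i,z')$. We claim that there are cubics $P_i$ with $|P_i-T_i|\le C_1$ and $P_{i-1}\le P_i$ on $Q$. Here $|\cdot|$ is the Euclidean norm of the coefficients, and $C_1$ does not depend on $h$ or $N$.

Suppose not. The dual of the cone of cubics nonnegative on $Q$ is $\mathfrak M$. Strict separation of a compact convex set from a closed convex cone, followed by summation by parts, gives $m_1,\ldots,m_N\in\mathfrak M$ such that

$$\sum_{i=0}^N\langle m_i-m_{i+1},T_i\rangle+C_1\sum_{i=0}^N|m_i-m_{i+1}|<0,$$

where $m_0=m_{N+1}=0$. On the other hand, put $\sigma_i=\sigma(m_i)$. Monotonicity, Lemma 3 and (10) give

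$$0\le\sum_{i=1}^N\sigma_i(F_i-F_{i-1})=\sum_{i=0}^N(\sigma_i-\sigma_{i+1})(F_i)\le\sum_{i=0}^N\langle m_i-m_{i+1},T_i\rangle+C\sum_{i=0}^N|m_i-m_{i+1}|.$$

This is a contradiction if $C_1\ge C$.

For $z=(x,z')$, set $P_z=P_i$ when $x_i\le x<x_{i+1}$. On the end intervals $[-1,x_0]$ and $[x_N,1/h+1]$, set $P_z=P_i+T_z-T_i+C_2(x-x_i)$, with $i=0$ and $i=N$ respectively. Take $C_2$ large. By (10), for every $u\in Q$ the value $P_z(u)$ is nondecreasing in $x$ as long as $x+u_1\in[0,1/h]$. Moreover $|P_z-T_z|\lesssim1$. Make these choices periodic in $z'$.

*Step 2: gluing.* Let $\varphi\ge0$ be smooth and supported in $Q$, with $\sum_{z'}\int\varphi(v-z)\,dz_1=1$ for all $v$. For $0\le v_1\le1/h$, put

$$g(v)=\sum_{z'\in\mathbb Z^{d-1}}\int\varphi(v-z)P_z(v-z)\,dz_1.$$

The substitution $u_1=v_1-z_1$ shows that $g$ is nondecreasing in $v_1$. Near any point $v^0$, each cubic $P_z(\cdot-z)$ that occurs differs from $T_{v^0}(\cdot-v^0)$ by a bounded cubic. Hence $|g-F_h|\lesssim1$, and the derivatives of $g$ of each order $J\ge4$ are bounded.

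Average $h^sg(\cdot/h)$ over sign changes of $\vartheta_2,\ldots,\vartheta_d$. This defines a member of $\mathcal M_1$ that is within $Ch^s$ of $f$ and satisfies the hypothesis of Lemma 1. □

## APPENDIX 4: PROOF OF PROPOSITION 4

We use the following standard facts about a log-concave probability density $e^{-V}$.

(L1) Its marginals are log-concave (Prékopa, 1973).

(L2) If $V(a)-|a|^2/(2H^2)$ is convex, the covariance is at most $H^2I$ (Brascamp & Lieb, 1976).

(L3) If an affine function $A$ satisfies $\operatorname{pr}(|A|>b)\le1/4$, then $\operatorname{pr}(|A|>Tb)\le Ce^{-cT}$ for all $T>0$ (Borell, 1974).

(L4) $\operatorname{pr}(V-\min V>T)\le2^de^{-T/2}$. This follows from Markov's inequality and dilation by two about the minimizer.

*Proof.* Put

$$H=h^{(s-2)/s},\qquad\varepsilon=h^2H^{s-2}=h^s/H^2=h^{s-2+4/s},\qquad L=\log(1/h).$$

Let $p$ be the convolution of a compactly supported $C^s$ extension of $f$ with a smooth, compactly supported kernel at scale $h$, of integral one and with vanishing moments of orders one to three. For each multi-index $\alpha$ with $|\alpha|\ge2$, and each $x$,

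$$\partial^\alpha p(x+u)/\varepsilon=\text{an affine function of }u+O\{h^{-|\alpha|}(|u|/H)^{s-2}\}.\tag{11}$$

On $\Omega=[-h^2,1+h^2]^d$, Lemma 2 with $\sigma=2$ gives

$$|p-\bar f|\lesssim h^s+h^4L\lesssim\varepsilon H^2L.\tag{12}$$

Fix $\varsigma>0$ and $J$, and then a large integer $m$. Let $\beta(a)=\prod_i\{(a_i+h^2)(1+h^2-a_i)\}^m$ on $\Omega$, and let $\beta=0$ elsewhere. Define

$$\Phi(a)=\frac{p(a)}\varepsilon+\frac{|a|^2}{2H^2},\qquad\Psi(q)=\log\int e^{q\cdot a-\Phi(a)}\beta(a)\,da,\qquad F(x)=\varepsilon\Big\{\Psi^*(x)-\frac{|x|^2}{2H^2}\Big\},$$

where $\Psi^*$ is the Legendre transform of $\Psi$.

*Step 1: $F$ is nearly convex.* For $x\in\Delta$, let $\pi$ be the member of this exponential family with mean $x$. Then $\nabla^2\Psi^*(x)=\operatorname{cov}(\pi)^{-1}$. Let $\pi'$ be obtained by replacing $p$ by $\bar f$, with the same $q$. It is log-concave. By (12), the ratio of the densities of $\pi$ and $\pi'$ is $1+O(H^2L)$.

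A variance is a minimum of second moments, so (L2) gives $\operatorname{cov}(\pi)\preceq(1+CH^2L)H^2I$. Consequently

$$\nabla^2F\succeq-C\varepsilon L\,I.\tag{13}$$

*Step 2: $F$ is close to $f$.* Taking for $q$ a subgradient at $x$ of $\bar f(a)/\varepsilon+|a|^2/(2H^2)$ shows that $\Psi^*(x)\ge\Phi(x)-C$. Restricting the integral to the cube of side $h^2$ centered at $x$ and applying Jensen's inequality shows that $\Psi^*(x)\le\Phi(x)+CL$. Hence $\|F-f\|_\infty\lesssim\varepsilon L$.

It remains to bound the derivatives of $F$ at a fixed $x\in\Delta$. Let $d_i\ge h^2$ be the distance from $x_i$ to $\{-h^2,1+h^2\}$. Put $h_i=h^{1+\varsigma}d_i^{1/2}$, so that $h_i\le\min(h,h^\varsigma d_i)$. Write $u=a-x$. By (L3), $|u|/H$ has exponential tails under $\pi$.

*Step 3: the faces.* Let $\rho$ be the distance from $a$ to either face of $\Omega$ normal to $e_i$. Under $\pi'$ it has mean at least $d_i/2$. By (L1), its density is $\rho^m\varphi(\rho)$ with $\varphi$ log-concave.

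If $\varphi(d_i/4)<e^{-m-2}\varphi(\rho_0)$ for some $\rho_0\le d_i/8$, the density would decay at exponential rate at least $8/d_i$ beyond $d_i/4$. The mean would then be at most $3d_i/8$, which is impossible. So $\varphi\ge e^{-m-2}\varphi(\rho_0)$ on $[d_i/8,d_i/4]$, and integration gives $\varphi(\rho_0)\lesssim d_i^{-m-1}$. Therefore

$$E_\pi(d_i/\rho)^m\lesssim1.\tag{14}$$

*Step 4: first derivatives of $p$.* We claim that $h_i\partial_ip/\varepsilon$ is within $CL^2$ of an affine function in $L^b(\pi)$, for any prescribed $b$, provided that $m$ is large.

For a large constant $T$, let $K$ be the compact convex set of points $a$ such that:

- $|u|\le THL$;
- both faces normal to $e_i$ are at distance at least $h_i$;
- the density of $\pi'$ is at least $h^T$ times its maximum.

By (L3), (L4) and (14), $\pi(K^c)$ is smaller than any prescribed power of $h$ when $T$ and $m$ are large. On $K$, the logarithm of the density of $\pi'$, $\log\beta$ and $|u|^2/H^2$ all have oscillation $O(L^2)$. Hence $p/\varepsilon$ is affine on $K$ up to $O(L^2)$.

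Consider the convex functions $P_\pm(a)=\bar f(a\pm h_ie_i)/\varepsilon$. By (11), (12) and Taylor's formula, on $K$,

$$P_\pm=p/\varepsilon\pm h_i\partial_ip/\varepsilon+\text{an affine function}+O(L^2).$$

Adding these shows that $P_+-CL^2\le A_0-P_-\le P_+$ on $K$ for some affine $A_0$. An affine function can be inserted between the concave function $A_0-P_-$ and the convex function $P_+$. Thus $P_+$ is affine up to $O(L^2)$, and so $|h_i\partial_ip/\varepsilon-A|\lesssim L^2$ on $K$ for some affine $A$.

Since $|A|\lesssim1/\varepsilon$ on $K$, (L3) bounds every $L^b(\pi)$ norm of $A$, and also $|A(x)|=|E_\pi A|$, by $C/\varepsilon$. The contribution of $K^c$ is therefore negligible by the Cauchy–Schwarz inequality. This proves the claim.

*Step 5: derivatives of $F$.* A change of variables gives

$$\frac{F(x+z)}\varepsilon=-\inf_k\log\int\exp\Big\{k\cdot u-\frac{p(x+z+u)}\varepsilon-\frac{|u|^2}{2H^2}\Big\}\beta(x+z+u)\,du.$$

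Let $A_\alpha(u)$ be the affine approximation to $\partial^\alpha p(x+u)/\varepsilon$ given by (11) or by Step 4. Subtract $\sum_{1\le|\alpha|\le J+1}z^\alpha A_\alpha(u)/\alpha!$ from $p(x+z+u)/\varepsilon$. The parts linear in $u$ are absorbed into $k$. The constant parts contribute to $F$ a polynomial in $z$ with coefficients $O(\prod_ih_i^{-\alpha_i})$.

Let $k_0$ be the minimizer at $z=0$. Express the remaining log-integral in the variables $\zeta_i=L^2z_i/h_i$ and $\eta=\operatorname{cov}(\pi)^{1/2}(k-k_0)$. Its derivatives at the origin up to order $J+1$ are polynomials in joint $\pi$-moments of:

- the rescaled errors $\partial^\alpha p/\varepsilon-A_\alpha$;
- the rescaled ratios $\partial^\alpha\beta/\beta$;
- the vector $\operatorname{cov}(\pi)^{-1/2}u$.

These moments are bounded, by (11), Step 4, (14), (L3) and Hölder's inequality. At the origin, the gradient in $\eta$ is zero and the Hessian in $\eta$ is the identity. Implicit differentiation of the minimizer now gives

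$$|\partial^\alpha F(x)|\lesssim\prod_i(L^2/h_i)^{\alpha_i}\lesssim\prod_i(\tilde hd_i^{1/2})^{-\alpha_i},\qquad|\alpha|\le J,\quad\tilde h=h^{1+2\varsigma}.$$

For $x_i=\sin^2(\vartheta_i/2)$, the first derivative is at most $d_i^{1/2}$ in absolute value, and the higher derivatives are bounded. Since $d_i^{1/2}\ge\tilde h$, the chain rule shows that the derivatives of $F^\circ$ up to order $J$ are $O(\tilde h^{-J})$.

With $J$ large and $n\ge h^{-1-3\varsigma}$, Lemma 1 gives $P\in\mathcal P_n$ with $\|F-P\|_{C^2}\lesssim\varepsilon$. By (13), $P+C\varepsilon L|\omega|^2$ is convex, and its distance from $f$ is $O(\varepsilon L)$. Since $\varsigma$ is arbitrary, the proposition follows. □

## APPENDIX 5: PROOF OF THEOREM 3

*Proof.* Choose $f\in\mathcal K\cap C^s$ with

$$a_0=\liminf_{k\to\infty}\{-\log E_k(f,\mathcal K)/\log k\}<a.$$

Proposition 2 gives $a_0>0$. Let $f_0=1+c(f-\int f)$ with $c>0$ small. Choose $0<b<a_0<b'$ such that $b'/(2b+d)<a/(2a+d)$. Put $k_N=\lceil(N/\log N)^{1/(2b+d)}\rceil$ and $\epsilon_N=k_N^{-b}$.

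For large $N$, a best approximation of $f_0$, adjusted by a constant, lies in $\mathcal D_{k_N}$ and is within $C\epsilon_N$ of $f_0$. Shrinking $\mathcal D_{k_N}$ toward it by the factor $\epsilon_N$ shows that the set $\{\|g-f_0\|_\infty\le C'\epsilon_N\}$ has prior probability at least

$$p(k_N)\,\epsilon_N^{(k_N+1)^d}\ge\exp(-CN\epsilon_N^2).$$

On this set, the first two moments of $\log(f_0/g)$ under $f_0$ are $O(\epsilon_N^2)$. By Lemma 8.1 of Ghosal et al. (2000), the prior average of the likelihood ratio relative to $f_0$ is therefore at least $\exp(-C''N\epsilon_N^2)$, with probability tending to one.

For a large constant $A$, the prior probability of $\{k>Ak_N\}$ is at most $\exp\{-(C''+1)N\epsilon_N^2\}$. By Fubini's theorem, its posterior probability tends to zero.

There are infinitely many $n$ with $E_n(f_0,\mathcal K)\ge n^{-b'}$. For each, take the largest $N$ with $Ak_N\le n$. Along this subsequence, with posterior probability tending to one,

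$$\|g-f_0\|_\infty\ge n^{-b'}=N^{-b'/(2b+d)+o(1)}>N^{-a/(2a+d)}.\qquad\square$$
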